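# The Bayesian Regret of Surveillance Evasion Under a Matérn Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Evader repeatedly tries to leave a convex domain in two or three dimensions. It learns the surveillance intensity only from where it is captured and where it passes unnoticed. We take the logarithm of the intensity to be a Matérn Gaussian process of smoothness $\nu$, and find the growth rate of the smallest achievable expected regret for every $\nu>0$. Over $T$ episodes it is $T^{(2\nu+3)/(6\nu+3)+o(1)}$ if $\nu<3/2$ and $T^{1/2+o(1)}$ otherwise. The upper bound is attained by a policy that uses posterior samples to freeze waypoints from coarse to fine scales. Both bounds rest on a multiscale description of near-optimal paths in a random metric that need not be differentiable.

## 1 INTRODUCTION

Gaussian process (GP) priors let a learner transfer what it sees in one place to nearby places. Their value is well understood when each action is a point, but much less so when it is a continuous path. Paths form an infinite-dimensional set, each of them samples the environment along its whole length, and the best one bends in response to features of every size.

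Surveillance evasion is a natural instance. Qi, Bindel and Vladimirsky (2023) considered an Evader who must leave a domain many times under a fixed but unknown capture intensity. They proved a regret bound on graphs. In the continuum they modeled the log-intensity by a GP, ran experiments that included Matérn kernels with $\nu=1/2$ and $\nu=5/2$, and left convergence and regret bounds open.

We determine the best regret exponent that any policy can achieve in this Bayesian model. It is $2/3$ for $\nu=1/2$, decreases with $\nu$, and reaches $1/2$ at $\nu=3/2$. It is the same in the plane and in space. The threshold $3/2$ lies below the smoothness at which classical geodesic theory applies.

Section 2 describes the random planning problem. Section 3 states the theorem and discusses prior work, and section 4 presents the policy. Section 5 lists what remains open. The proofs are in the Supplementary Materials.

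## 2 PATH PLANNING WITH A RANDOM INTENSITY

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be compact and convex, with an interior point $x_0$. The Evader moves at unit speed along a rectifiable path $\gamma$ from $x_0$ until it reaches $\partial\Omega$. It is captured at rate $K(x)>0$, so it escapes with probability $e^{-J_K(\gamma)}$, where $J_K(\gamma)=\int_\gamma K$.

A *leg* is a pair $(a,b)$, where $a$ is a point and $b$ is a point or the set $\partial\Omega$. Let $d_K(a,b)$ be the least cost of a curve from $a$ to $b$, and call the minimizers geodesics. The value function $d_K(\cdot,\partial\Omega)$ solves the Eikonal equation, and we write $u=d_K(x_0,\partial\Omega)$. The *excess* of a curve from $a$ to $b$ is $J_K(\gamma)-d_K(a,b)$. It is at least the sum of the excesses of consecutive sub-arcs.

We assume $K=e^Z$, where $Z$ is a GP on $\mathbb R^d$ with constant mean and Matérn spectral density proportional to $(c_0+|\omega|^2)^{-\nu-d/2}$. The hyperparameters are known. The Cameron–Martin space of $Z$ is $H=H^{\nu+d/2}(\mathbb R^d)$.

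## 3 MULTI-EPISODIC PLANNING WITH A MATÉRN PRIOR

The field is drawn once. In episode $t$, a possibly randomized policy chooses a path $\gamma_t$ and observes whether and where capture occurs. If $x_i$ are the capture points and $\mu$ is arclength measure on everything traversed so far, the likelihood is
$$\exp\Big(\sum_i Z(x_i)-\int e^Z\,d\mu\Big).\tag{1}$$
The regret is $\mathcal R_T=\sum_{t\le T}\big(e^{-u}-e^{-J_K(\gamma_t)}\big)$. Its mean is $T$ times the mean of the excess capture rate $\mathfrak S_T$ of Qi et al.

**Theorem 1.** *For $d\in\{2,3\}$ and every $\nu>0$,*
$$\inf_{\rm policies}\ \mathbb E\,\mathcal R_T=\begin{cases}T^{\frac{2\nu+3}{6\nu+3}+o(1)},&\nu<3/2,\\[2pt] T^{\frac12+o(1)},&\nu\ge3/2.\end{cases}$$

Here is a heuristic for the first exponent. Moving a stretch of length $\ell$ sideways by $h$ adds $h^2/\ell$ to its length. The features of size $h$ change its cost by about $h^{\nu+1/2}\ell^{1/2}$. These terms balance at $\ell=h^{1-2\nu/3}$, so knowing those features is worth $h^{4\nu/3}$ per unit length. With $T$ traversals they can be learned down to $h=T^{-1/(2\nu+1)}$.

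Accordingly we set
$$\alpha=\min\{2\nu/3,1\},\qquad \beta=\nu+1-\alpha/2\ \ge 1+\alpha,\qquad \epsilon=T^{-2\alpha/(1+3\alpha)}.$$
The theorem says that the optimal regret is $T^{1+o(1)}\epsilon$.

### 3.1 Prior work: GP bandits and random geodesics

For point queries with Gaussian noise, the general regret bound is $T^{(\nu+d)/(2\nu+d)+o(1)}$ (Srinivas et al., 2010; Russo and Van Roy, 2014; Vakili et al., 2021). By using the shape of the sample path near its optimum, Scarlett (2018) obtained nearly matching bounds of order $\sqrt T$ in one dimension for $\nu>2$. Wang et al. (2022) did so for Brownian motion. Iwazaki (2025) and arXiv:2612.11358 give upper bounds of this order in higher dimensions for sufficiently smooth priors.

For paths, Talebi et al. (2018) treat graphs with independent edges. Sandberg et al. (2025) allow GP edge costs, with a bound that grows with the number of edges in a path. We know of no earlier matching bounds for continuous paths.

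The balance in our heuristic is the Flory scaling. Dembin, Elboim and Peled (2025) proved it for a directed lattice model with fractional Brownian disorder, whose Hurst index corresponds to $\nu+1/2$. Their proof uses an exact shear symmetry that our model lacks. We use averaging along curves instead, in the spirit of Catellier and Gubinelli (2016).

Several other ideas are borrowed. These are the non-crossing of minimizers (Mather, 1991), Ornstein–Uhlenbeck perturbations of the environment (Chatterjee, 2014), and cube-by-cube GP variances (Janz et al., 2020). We also use the exchangeability of posterior samples with the truth (Russo and Van Roy, 2014).

## 4 PLANNING WITH FROZEN WAYPOINTS

A rough field may contain many long, nearly tied routes, and learning the fine structure of all of them would be too expensive. Our policy therefore commits to a waypoint as soon as doing so costs at most $\epsilon$ per unit length.

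Fix a small $\kappa>0$ and put $\delta=T^{-\kappa}$. A *replica* is a fresh sample from the posterior. For a leg of nominal length $L\le1$ and an accuracy level $g\le L$, define
$$R_K(g)=\{x:\ d_K(a,x)+d_K(x,b)\le d_K(a,b)+g\},$$
$$N(g)=\max\{1,(L^{1+\alpha}g^{\alpha-1})^{2/(1+3\alpha)}\},\qquad \Delta(g)=g\sqrt{N(g)},$$
$$M(g)=\max\{1,\ g^{1/\beta}(L/g^2)^{1/(2\nu+1)}\}^{d-1}.$$
Let $\Gamma_K(g)$ be the set of curves from $a$ to $b$ that have excess at most $\Delta(g)$ and stay within distance $g^{1/\beta}$ of $R_K(g)$.

Let $\Omega^-$ be $\Omega$ contracted about $x_0$ by the factor $1-1/T$. Given one curve for each current leg, the Evader concatenates them, projects the result onto $\Omega^-$, and finishes with a shortest segment to $\partial\Omega$. A *run* repeats this path until it is completed without capture.

> **Alg-WP: planning with frozen waypoints**
>
> *Stage$(L)$.* Draw a replica $K^\circ$ and set $g=g_0:=\delta^{C_0}L$, where $C_0=6/\alpha^2$. While $g>\epsilon L$, perform the following *phase*. Make $n=\lceil\delta^{-C}LM(g)/g^2\rceil$ runs, using on each leg a most uncertain curve of $\Gamma_{K^\circ}(g)$ (Lemma 7). Then redraw $K^\circ$ and replace $g$ by $\delta g$.
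>
> 1. Make the coarse survey of Lemma 6.
> 2. Perform Stage$(1)$ on the leg $(x_0,\partial\Omega)$. Let $b$ lie on the $K^\circ$-geodesic, at $K^\circ$-distance $\epsilon$ before its end. Replace the leg by $(x_0,b)$.
> 3. For $L=1,\frac12,\frac14,\dots$, perform Stage$(L)$ on all current legs together. Stop if $L\le\ell_*:=\epsilon^{(1-\alpha)/(2\alpha)}$. Otherwise split each leg at the $K^\circ$-midpoint of its $K^\circ$-geodesic.
> 4. In all remaining episodes, follow the $K^\circ$-geodesics of the final legs.

We prove that Alg-WP has expected regret at most $T^{1+C\kappa}\epsilon$ for large $T$, and that every policy has expected regret at least $T^{1-C\kappa}\epsilon$. Since $C$ does not depend on $\kappa$, Theorem 1 follows.

## 5 CONCLUSIONS

Theorem 1 gives the benchmark against which Bayesian path-planning methods can be measured. Below $\nu=3/2$ the regret comes from fine features that the optimal path exploits but the data cannot reveal. Above it, the regret comes from the usual trade-off between exploring and following the estimated optimum.

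We have not analyzed Alg-GP of Qi et al., and we make no claim about the computational cost of Alg-WP. It is open whether plain posterior sampling is optimal for rough priors. Higher dimensions are also open in general: our regret sum uses $2\alpha(d-1)\le(1+\alpha)^2$, which holds for all $\alpha$ only when $d\le3$.

# Supplementary Materials

## A GEOMETRY OF NEAR-OPTIMAL PATHS

### A.1 Conventions

Exponents $C,C_0,C_1,\dots$ depend only on $\nu$ and $d$. We take $\kappa$ small in terms of them and let $T\to\infty$. An event is *overwhelming* if its complement has probability $T^{-\omega(1)}$. We write $X\prec Y$ if $|X|\le T^{o(1)}Y$ on an overwhelming event, uniformly in all objects being quantified over. Any positive power of $\delta$ absorbs such factors.

All relevant scales exceed $T^{-C}$. We round endpoints and parameters to a much finer polynomial grid and omit the resulting errors, so union bounds involve polynomially many events. Curves may leave $\Omega$ but stay in the ball $\mathcal D$ of radius $T$ about $x_0$. We write $|\gamma|$ for length, $|d\gamma|$ for the arclength element, and $\mathrm{TV}$ for total variation.

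Put $h_k=2^{-k}$. The spectral density is proportional to $\int_0^\infty t^{\nu+d/2-1}e^{-t(c_0+|\omega|^2)}dt$. Splitting this integral at the points $h_k^2$ gives $Z=\sum_{k\ge0}Z_k$ with independent smooth summands, where $Z_0$ carries the mean. For $k\ge1$,
$$|\mathrm{Cov}(\nabla^pZ_k(x),\nabla^pZ_k(y))|\le Ch_k^{2\nu-2p}e^{-c|x-y|^2/h_k^2}.\tag{2}$$
Let $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$, $K_k=e^{Z_0+\dots+Z_k}$ and $Z_{>k}=\sum_{i>k}Z_i$. Gaussian tail bounds give, on $\mathcal D$,
$$K^{\pm1},K_k^{\pm1}\prec1,\qquad \nabla^pZ_k\prec h_k^{\nu-p},\qquad K-K_k\prec h_k^\nu,\qquad \nabla K_k\prec h_k^{\alpha-1}.$$
Thus only $O(\log T)$ scales matter, $K$ is $\alpha$-Hölder with constant $\prec1$, and costs are comparable to lengths. A curve of excess at most $r$ has length $\prec r$ between its first and last visits to any ball of radius $r$.

The spectral density of $Z_{>j}$ is comparable to $(h_j^{-2}+|\omega|^2)^{-\nu-d/2}$. Let $H_{>j}$ be its Cameron–Martin space. By scaling, smooth bumps $\psi_y$ of height one, radius $O(r)$ with $r\le h_j$, and bounded overlap satisfy
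$$\Big\|\sum_y a_y\psi_y\Big\|_{H_{>j}}^2\le Cr^{-2\nu}\sum_y a_y^2.\tag{3}$$

### A.2 Averaging and local convexity

**Lemma 1.** *Let $h=h_k$ and $D=FY+R$. Suppose that $F$ is $\mathcal F_{k-1}$-measurable with $\nabla^pF\prec h^{-p}$, that $Y$ is a centered GP independent of $\mathcal F_{k-1}$ and satisfying (2), and that $\nabla^pR\prec h^{2\nu-p}$. Let $\pi$ range over polynomially many $\mathcal F_{k-1}$-measurable geodesics of the fields $K_i$, $i<k$. Let each carry an $\mathcal F_{k-1}$-measurable measure $m\prec|d\pi|$ on its parameter interval.*

*Then for $p\le 3$, every sub-arc $I$ of length $|I|$, and every $z$,*
$$\int_I\nabla^pD(\pi+z)\,dm\prec h^{\nu+1/2-p}|I|^{1/2}+h^{2\nu-p}|I|.\tag{4}$$
*For $p\le 2$, every absolutely continuous $\eta$, and every measure $m'$,*
$$\int_I\nabla^pD(\pi+\eta)\,dm'\prec h^{\beta-p}\Big(1+\frac{|I|}{h^{1-\alpha}}+\frac{\mathrm{TV}(\eta)+\|m'-m\|}{h}\Big).\tag{5}$$

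*Proof.* Given $\mathcal F_{k-1}$, the contribution of $FY$ to (4) is Gaussian with variance $\prec h^{2\nu-2p}h|I|$, because $\pi$ has length $\prec h$ in each ball of radius $h$. A union bound proves (4).

For $|I|\le h^{1-\alpha}$, the right side of (4) is $\prec h^{\beta-p}$. On such an arc $I=[s_1,s_2]$, put $M(s,z)=\int_{s_1}^s\nabla^pD(\pi+z)\,dm$. The chain rule gives
$$\int_I\nabla^pD(\pi+\eta)\,dm=M(s_2,\eta(s_2))-\int_I\nabla_zM(s,\eta(s))\,d\eta(s).\tag{6}$$
Cut a general arc into arcs of this length and sum. Replacing $m$ by $m'$ costs $\prec h^{\nu-p}\|m'-m\|$, and $\nu\ge\beta-1$. ∎

For curves on $[0,1]$, put $\mathcal E(\gamma)=\int K(\gamma)^2|\dot\gamma|^2$, and define $\mathcal E_k$ in the same way from $K_k$. Then $\mathcal E\ge J_K^2$, with equality at constant $K$-speed. Write $\|\eta\|=|\eta(0)|+\|\dot\eta\|_{L^2}$.

**Lemma 2.** *Let $h=h_j$, $|a-b|\prec\lambda$ and $\theta:=\lambda h^{\alpha-1}\le\delta$. Let $\pi_k$ be a $K_k$-geodesic from $a$ to $b$ with constant $K_k$-speed, and let $\pi=\pi_j$. Then $\|\pi-\pi_k\|\le h_k$ for $k\le j$, and for all $\eta$,*
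$$\mathcal E(\pi+\eta)=\mathcal E_j(\pi)+\Lambda(\eta)+\int K(\pi+\eta)^2|\dot\eta|^2+O_\prec\big(\theta(h^2+\|\eta\|^2)\big).\tag{7}$$
*Here $\Lambda$ is linear and depends only on $\eta(0)$ and $\eta(1)$. The same holds with any $K_i$, $i\ge j$, in place of $K$. For $i=j$ the term $h^2$ is absent.*

*Proof.* Assume inductively that $\|\pi_k-\pi_{k-1}\|\le h_k$ for $1\le k\le j$.

Consider a curve $\gamma$ and a measure $m'$ such that $\mathrm{TV}(\gamma-\pi_{k-1})+\|m'-m_{k-1}\|\prec h_k$ for $1\le k\le j+1$, where $m_{k-1}$ is a measure on $\pi_{k-1}$ as in Lemma 1. Let $G=K^q$ and $G_k=K_k^q$, with $q\in\{1,2\}$, and let $\rho=\sup|\eta|+\mathrm{TV}(\eta)$. We claim that on every sub-arc $I$,
$$\int_I\big[G_j(\gamma+\eta)-G_j(\gamma)-\nabla G_j(\gamma)\cdot\eta\big]dm'\prec h^{\alpha-1}\rho^2,\qquad \int_I(G-G_j)(\gamma+\eta)\,dm'\prec h^\alpha(h+\rho).\tag{8}$$

Lemma 1 applies to $D_k=G_k-G_{k-1}$, and its conclusion (5) is trivial for $D_0=G_0$. There are three cases.

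- Let $k\le j$ and $\rho\le h_k$. Write the Taylor remainder of $D_k$ using $\nabla^2D_k$, and integrate by parts against $\eta\otimes\eta$. By (5) along $\pi_{k-1}$, the result is $\prec h_k^{\alpha-1}\rho^2$.
- Let $k\le j$ and $\rho>h_k$. Each of the three terms is $\prec h_k^\alpha\rho\le h_k^{\alpha-1}\rho^2$, after an integration by parts for the gradient term.
- Let $k>j$. Then (5) along $\pi_j$ gives $h_k^{1+\alpha}+\lambda h_k^{2\alpha}+h_k^\alpha(h+\rho)\prec h^\alpha(h+\rho)$.

Summing over $k$ proves (8).

Now take $q=2$ and expand
$$\mathcal E(\pi+\eta)=\int G(\pi+\eta)\big(|\dot\pi|^2+2\dot\pi\cdot\dot\eta+|\dot\eta|^2\big).$$
For the first term, use (8) with $\gamma=\pi$, $dm'=\lambda^{-1}|\dot\pi|^2ds$ and $dm_k=\lambda^{-1}|\dot\pi_k|^2ds$. In the second term, replace $G(\pi+\eta)$ by $G_j(\pi)$. Since $\dot\pi\prec\lambda$, this costs $\prec\lambda h^{\alpha-1}(h+\|\eta\|)\|\eta\|$. The linear terms form the first variation of $\mathcal E_j$ at its minimizer, so they depend only on boundary values. This proves (7) and its variants.

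Finally, apply (7) for $K_{j+1}$ with $\eta=\pi_{j+1}-\pi_j$. Minimality of $\pi_{j+1}$ gives $\|\eta\|^2\prec\theta(h^2+\|\eta\|^2)$, so $\|\eta\|\le h_{j+1}$. The inductive bound carries no $T^{o(1)}$ factor, so these factors do not accumulate. ∎

A *$(\lambda,h)$-piece* is a curve of length $\prec\lambda$ and excess $\prec h^2/\lambda$, where $\theta=\lambda h^{\alpha-1}\le\delta$. We parametrize it on $[0,1]$ at constant $K$-speed and round $h$ to some $h_j$.

**Lemma 3.** *Let $\gamma$ be a $(\lambda,h)$-piece from $a$ to $b$.*

*(i) We have $\|\gamma-\pi_j\|\prec h$. If $\zeta$ vanishes at both ends and $\|\zeta\|\prec h$, then $J_K(\gamma+\zeta)^2\le d_K(a,b)^2+O_\prec(h^2)$.*

*(ii) If $\sup|\zeta|+\mathrm{TV}(\zeta)\prec h$, then on every sub-arc $I$,*
$$\int_IK(\gamma+\zeta)|d\gamma|=\int_I\big[K_j(\gamma)+\nabla K_j(\gamma)\cdot\zeta\big]|d\gamma|+O_\prec(h^{1+\alpha}).$$

*(iii) Let $\tilde\gamma$ be another $(\lambda,h)$-piece within distance $\prec\lambda$ of $\gamma$, and put $\eta=\tilde\gamma-\gamma$. Then $\eta$ differs from an affine function by $\prec h+\theta^{\alpha/2}\sup|\eta|$.*

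*Proof.* The energy of a piece exceeds the minimum for its endpoints by $\prec h^2$. So (i) follows from (7). Part (ii) is (8) with $q=1$ and $m'=|d\gamma|$.

For (iii), write $\tilde\gamma=\pi+\zeta$, and let $\bar\zeta$ be the affine function with the same boundary values as $\zeta$. In (7) we have $K(\pi+\zeta)^2=K(a)^2+O_\prec(\theta^\alpha)$, and likewise for $\bar\zeta$. Comparing the energies of $\tilde\gamma$ and $\pi+\bar\zeta$ gives
$$\|\zeta-\bar\zeta\|^2\prec h^2+\theta^\alpha\|\zeta\|^2\prec h^2+\theta^\alpha\big(\|\zeta-\bar\zeta\|^2+\sup|\zeta|^2\big).$$
Absorb the middle term, and use $\|\zeta-\eta\|\prec h$. ∎

### A.3 The near-optimal region is essentially one-dimensional

**Lemma 4.** *On an overwhelming event, the following holds for all $g\le L\le1$ and all legs with $d_K(a,b)\prec L$. The set $R_K(g)$ is covered by $\delta^{-C}(1+L/g^{1/\beta})$ balls of radius $g^{1/\beta}$.*

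*Proof.* Let $h=h_j\le\delta^C$, and put
$$\lambda=\delta^{4/\alpha}h^{1-\alpha},\qquad \ell=\delta\lambda,\qquad \tau=\delta^{1+4/\alpha}.$$
Suppose $g\le\tau^2h^\beta$. We first prove a local claim: *for every ball $B$ of radius $\ell$, the set $R_K(g)\cap B$ lies within $h/\delta^2$ of $\prec1$ arcs of length $\prec\min\{\ell,L\}$.*

Every point of $R_K(g)$ lies on a curve of excess at most $g$. If $d_K(a,b)\le\lambda$, these curves are pieces, and Lemma 3(i) proves the claim. So assume $d_K(a,b)>\lambda$.

*Separated curves overlap little.* Parametrize the curves by $K$-length $t$, so that $t-g\le d_K(a,\gamma(t))\le t$. We may ignore their final stretches $t>d_K(a,b)$, which have length $\prec g$. All visits to $2B$ then occur in one time interval of length $\prec\ell$. Enclose it in a window $W\subset[0,d_K(a,b)]$ of length $\lambda$. On $W$, each curve is a $(\lambda,h)$-piece.

Call two curves that meet $B$ *separated* if $\sup_W|\gamma-\tilde\gamma|\ge h/\delta^2$. It suffices to rule out $p=\lceil\log^2T\rceil$ pairwise separated curves.

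If $\gamma(t)$ is within $O(h)$ of any point of $\tilde\gamma$, then $|\gamma(t)-\tilde\gamma(t)|\prec h$, because time measures distance from $a$. For separated curves, Lemma 3(iii) with $\theta^{\alpha/2}=\delta^2$ confines such times to an interval of length $\prec\delta^2\lambda=\delta\ell$.

*A small perturbation improves one of them.* Place nonnegative bumps $\psi_y$ of radius $O(h)$ at the points $y\in h\mathbb Z^d$, equal to one within distance $(d+1)h$ of $y$. Keep those supported in $2B$. By (3), for small $c$ we can write $Z_{>j}$ as $Y=ch^\nu\sum_y\xi_y\psi_y$ plus an independent field, with $\xi_y$ i.i.d. standard normal. Let $Y'$ be an independent copy of $Y$, and put
$$Z^\tau=Z-Y+\sqrt{1-\tau^2}\,Y+\tau Y'.$$
By Lemma 3(i), (5) and $K-K_j\prec h^\nu$, each curve satisfies $\int_\gamma KY\prec h^\beta$. Hence
$$J_{K^\tau}(\gamma)=J_K(\gamma)+\tau\int_\gamma KY'+O_\prec(\tau^2h^\beta).$$

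Given $Z$, the variables $\int_\gamma KY'$ are jointly Gaussian. Each curve travels at least $\ell/2$ inside $\frac32B$, so their variances are $\succ h^{2\nu+1}\ell=\tau h^{2\beta}$. By the overlap bound, their covariances for separated curves are $\prec h^{2\nu+1}\delta\ell$.

The correlation matrix of $p$ separated curves is therefore $I+o(1)$ in operator norm. Except with probability $e^{-cp}$, one of these variables is a standard deviation below zero. In that case
$$d_{K^\tau}(a,b)<d_K(a,b)-g.\tag{9}$$

*This contradicts positivity.* Let $\mathcal A$ be the event that the supremum bounds on $Z$ and $Y$ hold and that $p$ curves satisfying the estimates above exist. On $\mathcal A$, (9) holds with conditional probability at least $1-q$, where $q=T^{-\omega(1)}$.

Split $\mathcal A$ into polynomially many events $\mathcal A_i$ according to $\lfloor d_K(a,b)/g\rfloor$. The original and perturbed configurations are conditionally i.i.d. given a common Gaussian component. By Jensen's inequality and (9),
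$$\mathbb P(\mathcal A_i)^2\le\mathbb P(\text{both configurations lie in }\mathcal A_i)\le q\,\mathbb P(\mathcal A_i).$$
Thus $\mathbb P(\mathcal A)=T^{-\omega(1)}$, which proves the local claim.

*Iteration.* Let $\Phi(\rho)$ be the covering number of $R_K(g)$ at radius $\rho$, divided by $1+L/\rho$. With $\rho=h/\delta^2$, the claim gives $\Phi(\rho)\prec\Phi(\ell)$, and $\ell\ge\rho^{1-\alpha/2}$. Starting from $\rho=\delta^{-C}g^{1/\beta}$, a bounded number of steps reaches a radius above $\delta^C$. There $\Phi\prec\delta^{-Cd}$ trivially. Passing to radius $g^{1/\beta}$ costs another factor $\delta^{-C}$. ∎

## B PROOF OF UPPER BOUND FOR Alg-WP

### B.1 Replicas

Let $B_T=(\log T)^{2/3}$. The policy uses the prior conditioned on the convex overwhelming event $\{\sup_{\mathcal D}|Z|\le B_T\}$. We may assume that the truth has this law.

The history includes all earlier replicas. A new replica has the same joint law with the history as the truth does. So every overwhelming statement about the truth and the history also holds for that replica.

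Define
$$\|f\|_\mu^2=\|f\|_H^2+e^{-B_T}\!\int f^2d\mu,\qquad \sigma(\gamma)=\sup_{\|f\|_\mu\le1}\int_\gamma|f|,\qquad \sigma(x)=\sup_{\|f\|_\mu\le1}|f(x)|.$$
These uncertainties decrease as data accumulate. Also $\sigma(x)$ is $\alpha$-Hölder, since $H\subset C^\alpha$.

**Lemma 5.** *Let $K,K'$ be conditionally independent posterior samples at a stopping time, and let $\Gamma$ be a family of curves determined by the history. On an overwhelming event,*
$$\inf_\Gamma J_{K'}\le\inf_\Gamma\,(J_K+A\sigma),\qquad A=3e^{B_T}\log T=T^{o(1)}.$$
*In particular, $J_K(\gamma)-J_{K'}(\gamma)\prec\sigma(\gamma)$ for a curve determined by the history. Likewise $K(x)-K'(x)\prec\sigma(x)$.*

*Proof.* The function $e^z-\frac12e^{-B_T}z^2$ is convex on $[-B_T,B_T]$. By (1), the posterior $\Pi$ therefore has a log-concave density with respect to a Gaussian measure with Cameron–Martin norm $\|\cdot\|_\mu$. Every such measure satisfies
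$$\Pi(S)\ \Pi\{\mathrm{dist}_\mu(\cdot,S)>r\}\le e^{-r^2/4}.$$
This is the consequence of the Prékopa–Leindler inequality found by Maurey (1991); for that inequality on Wiener space, see Feyel and Üstünel (2000).

Let $Y(Z)=\inf_\Gamma(J_K+A\sigma)$, and let $y$ be its $e^{-\log^2T}$-quantile. With overwhelming probability $Y(Z)\ge y$, and $Z'$ is within distance $3\log T$ of some $Z''$ with $Y(Z'')\le y$. Since $|K'-K''|\le e^{B_T}|Z'-Z''|$, we get $\inf_\Gamma J_{K'}\le Y(Z'')\le Y(Z)$. The same proof applies to point evaluations. ∎

### B.2 Exploration

**Lemma 6 (survey).** *At an expected regret of at most $\delta^{-C}$, the Evader can ensure that $\sigma(x)\le\delta^{C_0+3}$ on $U=\{x:d_K(x_0,x)\le u\}$, on an overwhelming event.*

*Proof.* Cover $\Omega$ by cubes of side $r=\delta^{C_1}$. Call a cube *known* once its $r$-neighborhood has $\mu$-measure at least $r^{-2\alpha}$. On known cubes $\sigma(x)\prec r^\alpha$, by Hölder continuity.

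Draw a replica $K'$ and find the unknown cube closest to $x_0$ in $d_{K'}$. Stop if its distance is at least $d_{K'}(x_0,\partial\Omega)$. Otherwise follow the $K'$-geodesic to it, travel a further length $r$ next to it, and exit. Repeat this path until the further length is completed, and then redraw.

Consider the distance from $x_0$ to the union of $\partial\Omega$ and the unknown cubes. It involves only known cubes, so by Lemma 5 its values for $K$ and $K'$ differ by $\prec r^\alpha$. Each attempt thus succeeds with probability at least $e^{-u-1}$, and it has regret at most $e^{-u}$. There are at most $Cr^{-d-2\alpha-1}$ successes.

At termination, the same comparison shows that $U$ is within $\prec r^\alpha$ of the known cubes. Hence $\sigma\prec r^{\alpha^2}$ on $U$, and we take $C_1$ large. ∎

**Lemma 7 (greedy runs).** *Let $\Gamma$ be a family of curves of length $\prec L$, covered by $m$ grid cubes of side $r$. Suppose $m/n+Lr^{2\nu}\le\delta$. After $n$ greedy runs there is a function $v\ge0$, supported in $\Omega^-$, such that*
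$$\sup_{\gamma\in\Gamma}\int_\gamma v\prec\frac mn+Lr^{2\nu}.$$
*Moreover, $\sigma(\gamma\cap\Omega^-)^2\prec r'\int_\gamma v$ for every curve in these cubes that has length at most $r'$ in each of them.*

*Proof.* Let $\mathcal H=\bigoplus_QH^{\nu+d/2}(Q)$, summed over the cubes. With Sobolev–Slobodeckij norms, $\|f\|_{\mathcal H}\le C\|f\|_H$. Let $k_x$ represent evaluation at $x$, so that $\|k_x\|^2\le Cr^{-d}$.

If $\gamma_1,\dots,\gamma_t$ are the curves of the first $t$ runs, put
$$V_t=I+\sum_{i\le t}\int_{\gamma_i\cap\Omega^-}k_x\otimes k_x,\qquad v_t(x)=\langle k_x,V_t^{-1}k_x\rangle\,\mathbf 1_{\Omega^-}(x).$$
The greedy rule chooses $\gamma_{t+1}\in\Gamma$ to maximize $\int_\gamma v_t$ within a factor of two. Each run increases $\log\det V_t$ by at least $\log(1+\int_{\gamma_{t+1}}v_t)$, and $v_t$ decreases with $t$.

The fractional Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding give a subspace of codimension $O(m)$ on which $|f(x)|\le Cr^\nu\|f\|_{\mathcal H}$. It consists of the functions orthogonal in each $L^2(Q)$ to the polynomials of degree less than $\nu+d/2$. Fischer's determinant inequality then yields $\log\det V_n\prec m+nLr^{2\nu}$. This proves the first claim with $v=v_n$.

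The operator $V_n$ is block diagonal over the cubes, and $\langle f,V_nf\rangle\prec\|f\|_\mu^2$. On $Q\cap\Omega^-$ we have $f(x)^2\le v(x)\langle f,V_nf\rangle_Q$. Cauchy–Schwarz along $\gamma\cap Q$, and then over the cubes, proves the second claim. ∎

### B.3 One phase

We will verify in section B.4 that the legs in Step 3 satisfy
$$d_K(a,b)\le L(u-\epsilon/4).\tag{10}$$
There are $1/L$ consecutive legs. So the initial part of $K$-length $d_K(a,b)$ of any curve on a leg lies in $U\cap\Omega^-$. In Step 2, the same is true up to a length $\prec T^{-3/4}$, which is negligible.

Together with Lemma 6 and the Hölder continuity of $\sigma$, this gives the following fact.

**(F)** A curve of excess at most $\Delta\le2\Delta(g_0)$ lies in $U\cap\Omega^-$, where $\sigma(x)\le\delta^{C_0+3}$, except for a final stretch of length $\prec\Delta$. On that stretch $\sigma(x)\prec\delta^6$.

Here we used $\Delta(g)\le L(g/L)^\alpha$. Note also that $\Delta(g)$ is the maximum of two powers of $g$, with exponents in $[\alpha,1]$.

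Say that $K$ and $K'$ *agree at level $g$* on a leg if both of the following hold.

- **(A1)** For $x\in R_K(g)\cup R_{K'}(g)$, the two fields give values of $d(a,x)$, and of $d(x,b)$, that differ by at most $\delta^2g$.
- **(A2)** For $\gamma\in\Gamma_K(g)\cup\Gamma_{K'}(g)$, we have $|J_K(\gamma)-J_{K'}(\gamma)|\le\delta^2\Delta(g)$.

Agreement implies
$$R_K(g')\subset R_{K'}(2g'),\qquad \Gamma_K(g')\subset\Gamma_{K'}(2g')\qquad\text{for }\delta g\le g'\le g/2.\tag{11}$$
It also implies that curves in $\Gamma_{K'}(g)$ have $K$-excess at most $2\Delta(g)$.

The first replica of a stage agrees with the truth at level $g_0$. Indeed, (F) and the pointwise part of Lemma 5 give (A2). For $x\in R_K(g_0)$, they give the upper bounds on $d_{K'}$ in (A1), by following the $K$-geodesics through $x$. These bounds and their counterparts with the fields exchanged put $x$ in $R_{K'}(2g_0)$. The same argument then gives the reverse bounds.

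**Lemma 8.** *Suppose $K^\circ$ agrees with the truth at level $g\le g_0$ on an overwhelming event. After one phase, the new replica $K'$ agrees with the truth at level $\delta g$ on an overwhelming event.*

*Proof.* By exchangeability, $K'$ also agrees with $K^\circ$ at level $g$. Put $\Gamma=\Gamma_{K^\circ}(g)$ and
$$r_0=\min\{L,\ g^{1/\beta},\ (g^2/L)^{1/(2\nu+1)}\}\ \ge g^2.$$
The curves of $\Gamma$ lie within $\prec L$ of $a$. By Lemma 4 for $K^\circ$, they are covered by $m\le\delta^{-C}M(g)L/r_0$ cubes of side $r=\delta^{C_1}r_0$. Choose $C_1$ large, and then choose the constant in $n$. Lemma 7 gives
$$\sup_{\gamma\in\Gamma}\Big(r_0\int_\gamma v\Big)^{1/2}\prec\delta^{6+3/\alpha}g.\tag{12}$$

*Proof of (A1).* Let $x\in R_K(\delta g)$. By (11), $x\in R_{K'}(4\delta g)$. The broken geodesics through $x$ for $K$ and for $K'$ therefore both belong to $\Gamma$. Each has length $\prec r$ in every cube, so (12) and (F) bound its uncertainty by $O_\prec(\delta^6g)$. Apply Lemma 5, in both directions, to the families of all curves from $a$ to $x$ and from $x$ to $b$. The case $x\in R_{K'}(\delta g)$ is symmetric.

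*Proof of (A2).* Let $\gamma\in\Gamma_K(\delta g)$. By (11), it lies in $\Gamma_{K^\circ}(2\delta g)\cap\Gamma_{K'}(4\delta g)$. Write
$$N=N(\delta g),\qquad \Delta=\Delta(\delta g),\qquad P=\delta^{-5/\alpha}N,\qquad E=\Delta/P.$$

*Cutting into pieces.* Excess is superadditive. So we can cut $\gamma$ into $\prec P$ arcs $\gamma_i$ of length at most $L/P$, each with excess at most $E$ for all three fields. Let $\lambda_i$ be the larger of $E$ and the distance between the ends of $\gamma_i$. Put $w_i=\sqrt{E\lambda_i}$.

The definition of $N$ gives
$$\lambda_iw_i^{\alpha-1}\le\delta^5,\qquad w_i^{1+\alpha}\le\delta^5E,\qquad w_i\le\delta r_0.\tag{13}$$
For the last inequality, note that $w=\sqrt{\Delta L}/N$ satisfies $w\le L$, $w^{1+\alpha}\le g$ and $w^{1+3\alpha}\le g^2/L$. Thus each $\gamma_i$ is a $(\lambda_i,w_i)$-piece for all three fields.

*Test curves.* Let $\pi_i$ be the $K^\circ$-geodesic with the same ends as $\gamma_i$, and parametrize both at constant $K^\circ$-speed. By Lemma 3(i), $\eta_i=\gamma_i-\pi_i$ satisfies $\|\eta_i\|\prec w_i$. Put
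$$\psi(s)=\min\{s,1-s\}^{1/2+1/\log T},\qquad \pi_{i,e}=\pi_i+w_i\psi e,$$
where $e$ is zero or a coordinate vector. Since $\|\psi\|\prec1$, Lemma 3(i) shows that $\pi_{i,e}$ has $K^\circ$-excess $\prec E$.

For each $e$, the concatenation of the $\pi_{i,e}$ has $K^\circ$-excess $\prec\Delta\le\delta^\alpha\Delta(g)$. It stays within $\prec\delta r_0$ of $\gamma$, so it belongs to $\Gamma$. Each $\pi_{i,e}$ has length $\prec r_0$ in every cube. With $S_i=\max_e\sigma(\pi_{i,e})$, Lemma 7, (12), (F) and Cauchy–Schwarz give
$$\sum_iS_i\prec\sqrt P\,\delta^{6+3/\alpha}g+\delta^6\Delta(g)\prec\delta^5\Delta.\tag{14}$$

*From test curves to $\gamma_i$.* Put $F=K-K'$ and $S_i'=S_i+w_i^{1+\alpha}$. The sub-arcs of all possible test curves form a polynomial family determined by the history. By Lemma 5, the integral of $F$ over any sub-arc of $\pi_{i,e}$ is $\prec S_i$.

For $e\ne0$, the test curve has length at least $cw_i$. Using sub-arcs of that length and Hölder continuity, we get $F\prec S_i'/w_i$ within distance $\prec w_i$ of $\pi_i$. So replacing $|d\pi_{i,e}|$ by $|d\gamma_i|$ changes these integrals by $\prec S_i'$.

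Lemma 3(ii), applied to both $K$ and $K'$, gives functions $\phi_0$ and $\phi$ such that
$$\int_IF(\gamma_i+\zeta)|d\gamma_i|=\int_I(\phi_0+\phi\cdot\zeta)\,ds+O_\prec(w_i^{1+\alpha}).$$
Taking $\zeta=-\eta_i+w_i\psi e$ shows that, for every interval $I$,
$$\int_I(\phi_0-\phi\cdot\eta_i)\prec S_i',\qquad \int_Iw_i\psi\,\phi\prec S_i'.$$

We have $|\eta_i(s)|\le\|\eta_i\|\min\{s,1-s\}^{1/2}$. Hence $\eta_i/(w_i\psi)$ has supremum and total variation $\prec1$ on $[T^{-C},1-T^{-C}]$, and the two end intervals are negligible. Integration by parts gives $\int\phi\cdot\eta_i\prec S_i'$, and therefore $\int_{\gamma_i}F\prec S_i'$.

Summing with (13) and (14) gives $J_K(\gamma)-J_{K'}(\gamma)\prec\delta^5\Delta$. The case $\gamma\in\Gamma_{K'}(\delta g)$ is symmetric. ∎

### B.4 The regret sum

By Lemma 8, each stage ends with agreement at a level at most $\epsilon L$. By (A1), Step 2 gives $d_K(x_0,b)\le u-\epsilon/2$, and $b$ is within $\prec\epsilon$ of $\partial\Omega$. Each half of a split leg has $K$-length at most $\frac12d_K(a,b)+2\delta^2\epsilon L$. There are $O(\log T)$ stages, so (10) follows by induction.

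In a phase at level $g>\epsilon L$, each leg's curve has true excess at most $2\Delta(g)$. By (F), projecting onto $\Omega^-$ adds $\prec\Delta(g)$ per leg. The played path therefore satisfies $J_K-u\prec\Delta(g)/L$, and in particular $J_K-u\le1$.

Given $K$, a run has expected regret $e^{J_K-u}-1\le2(J_K-u)$. The expected regret of the phase is thus at most
$$\delta^{-C}M(g)\sqrt{N(g)}\,/\,g.$$
This decreases in $g$, so we evaluate it at $g=\epsilon L$.

If $\nu\ge3/2$, then $L=M=N=1$, and the bound is $\delta^{-C}/\epsilon=\delta^{-C}T\epsilon$.

If $\nu<3/2$, put $x=L/\ell_*>1/2$. Then $g=x/(T\epsilon)$ and, up to constants,
$$N=x^{\frac{4\alpha}{1+3\alpha}},\qquad M=x^{\frac{2\alpha(d-1)}{(1+\alpha)(1+3\alpha)}}.$$
The bound becomes
$$\delta^{-C}\,T\epsilon\ x^{\frac{2\alpha(d-1)-(1+\alpha)^2}{(1+\alpha)(1+3\alpha)}}.$$
For $d\le3$, the numerator of the exponent is at most $-(1-\alpha)^2\le0$.

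In the last stage $\Delta(\epsilon L)=\epsilon L$, so each episode of Step 4 has regret $\prec\epsilon$. There are $O(\kappa^{-1}\log T)$ phases, and the exceptional events contribute $T\cdot T^{-\omega(1)}$. Stopping at episode $T$ only reduces the regret. Hence $\mathbb E\mathcal R_T\le\delta^{-C}T\epsilon$. ∎

## C PROOF OF LOWER BOUND

In this section the prior is not conditioned.

### C.1 The case $\nu<3/2$

We show that for every policy and every $t\le T$, the path $\gamma_t$ has excess at least $\delta^C\epsilon$ with probability $1-o(1)$, uniformly in $t$. Since the law of $u$ is fixed, this gives $\mathbb E\mathcal R_T\ge c\delta^CT\epsilon$.

Here $2\nu=3\alpha$. Let $h=h_j$ be within a factor of two of $\delta^{C_*}T^{-1/(1+3\alpha)}$, where $C_*$ is chosen last. Put $\lambda=\delta h^{1-\alpha}$ and condition on $\mathcal F_j$. Let $u_j=d_{K_j}(x_0,\partial\Omega)$ and $X(\gamma)=\int_\gamma K_jZ_{>j}$. Curves of length $\prec1$ satisfy
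$$J_K(\gamma)=J_{K_j}(\gamma)+X(\gamma)+O_\prec(h^{3\alpha}).\tag{15}$$
By (2), if a signed measure $m$ has variation at most $Ah$ on every ball of radius $h$, then
$$\Big|\mathrm{Cov}\Big(Z_{>j}(y),\int Z_{>j}\,dm\Big)\Big|\le CAh^{1+3\alpha}.\tag{16}$$

**Step 1: the fine scales lower the optimal cost.** Cut a $K_j$-optimal exit path $\pi$ into $\succ1/\lambda$ arcs of $K_j$-length about $\lambda$. Its curvature is $\prec h^{\alpha-1}$, so each arc is a graph of slope $o(1)$ over its chord.

Displace the $i$-th arc normally to its chord by a tent function of height $h'=\delta^{C'}h$. By Lemma 2 for $K_j$, this adds a $K_j$-cost $c_i\prec h'^2/\lambda$. It changes $X$ by a centered Gaussian variable $\xi_i$.

The middle third of the displaced arc is at distance at least $ch'$ from the original arc. Testing against a row of bumps along that third and using (3) gives $\mathrm{Var}\,\xi_i\succ h'^{2\nu+1}\lambda$. The ratio of $c_i$ to the standard deviation is therefore $\prec\delta^{C'(3/2-\nu)-3/2}$, which is $o(1)$ for large $C'$.

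Make the displacement whenever $\xi_i+c_i<0$. The total gain $\sum_i(\xi_i+c_i)_-$ has mean $\succ h'^{\nu+1/2}\lambda^{-1/2}\ge\delta^Ch^{2\alpha}$. By the Gaussian Poincaré inequality and (16), its variance is $\prec h^{1+3\alpha}$. The same bound holds for $\mathrm{Var}\,X(\pi)$.

Since $1+3\alpha>4\alpha$, these fluctuations are negligible. By (15), for some $C_1$, with probability $1-o(1)$,
$$u\le u_j-4x,\qquad x:=\delta^{C_1}h^{2\alpha}.\tag{17}$$

**Step 2: a good path must detect the fine scales.** In $\gamma_t$, repeatedly replace by its chord any arc that is longer than $h/\delta$ and has ends within $2h$ of each other. This process terminates and does not increase $J_K$. The resulting path $\gamma$ has length at most $h/\delta$ in every ball of radius $h$.

Suppose $\gamma_t$ has excess at most $x$. Since $J_{K_j}(\gamma)\ge u_j$, (15) and (17) give $X(\gamma)\le-2x$. Moreover, $\gamma$ can be cut into $\prec1/\lambda$ arcs that are $(\lambda,h)$-pieces.

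By Lemma 3(i), $\gamma$ then belongs to the following $\mathcal F_j$-measurable class $\mathcal C$. Its members have length at most $h/\delta$ in every ball of radius $h$. They consist of at most $1/(\delta\lambda)$ arcs $\pi_i+\eta_i$, where $\pi_i$ is a $K_j$-geodesic between grid points, $|\pi_i|\le\lambda/\delta$, and $\|\eta_i\|\le h/\delta$.

**Step 3: a finite list of candidates.** Cut each $\pi_i$ into sub-arcs of length at most $\lambda'=\delta^{C_3}\lambda$. Label a member of $\mathcal C$ by these sub-arcs and by the rounded values of $\eta_i$ at their ends. Note that $\sum_i\mathrm{TV}(\eta_i)\le\delta^{-3}h^\alpha$.

By (5), the scales $h_k<\delta^{C_2}h$ contribute $\prec\delta^{C_2\alpha-3}h^{2\alpha}$ to $X(\gamma)$. For each remaining scale $k>j$, (4) and (6) show that the label determines its contribution up to
$$O_\prec\Big(\big(h_k^{\nu-1/2}\lambda'^{1/2}+h_k^{2\nu-1}\lambda'+h_k^\nu\big)\delta^{-3}h^\alpha\Big)\prec\delta^{(C_3-C_2)/2-3}h^{2\alpha}.$$
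Choose $C_2$, and then $C_3$, so that paths with the same label have values of $X$ within $x$ of each other.

Let $\mathcal V\subset\mathcal C$ contain one representative of each label. Then $\log|\mathcal V|\le\delta^{-C}h^{\alpha-1}$. Let $\hat v$ be the representative of $\gamma$, chosen arbitrarily if $\gamma\notin\mathcal C$. It is a function of the history and $\mathcal F_j$. It remains to show that $\mathbb P(X(\hat v)\le-x)\to0$.

**Step 4: the data cannot select such a candidate.** Let $p_v(Z)=\mathbb P(\hat v=v\mid Z)$. Replace $Z$ by $Z+f$, where $q\ge2$ and $q\|f\|_\infty$ is small.

In one episode, the likelihood ratio $\Lambda$ has mean one and satisfies $|\log\Lambda|\le\|f\|_\infty(1+2\Theta)$. Here $\Theta$ is the intensity accumulated before the episode ends, which is dominated by a standard exponential variable. So $\mathbb E\Lambda^q\le1+Cq^2\|f\|_\infty^2$. Multiplying over episodes and using Hölder's inequality,
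$$p_v(Z+f)\le p_v(Z)^{1-1/q}\exp(CqT\|f\|_\infty^2).$$

Let $f_v(y)=\mathrm{Cov}(Z_{>j}(y),X(v))$. By (16), both $\|f_v\|_\infty$ and $\mathrm{Var}\,X(v)$ are at most $S=\delta^{-4}h^{1+3\alpha}$. With $\tau=x/S$, the Cameron–Martin formula gives
$$\mathbb P(\hat v=v,\ X(v)\le-x)\le e^{-\tau x}\,\mathbb E\big[e^{-\tau X(v)}p_v(Z)\big]\le e^{-x^2/(2S)}\,\mathbb E\,p_v(Z-\tau f_v).$$
Since $\sum_v(\mathbb Ep_v)^{1-1/q}\le|\mathcal V|^{1/q}$, we obtain
$$\mathbb P(X(\hat v)\le-x)\le\exp\Big(-\frac{x^2}{S}\Big(\frac12-CqTS\Big)+\frac{\log|\mathcal V|}q\Big).$$

Here $x^2/S=\delta^{2C_1+4}h^{\alpha-1}\to\infty$. Choose $q=\delta^{-C_4}$ so that the last term is $o(x^2/S)$. Then choose $C_*$ so that $qTS\to0$. For small $\kappa$ we also have $q\|\tau f_v\|_\infty\le qx\to0$. The probability therefore tends to zero. ∎

### C.2 The case $\nu\ge3/2$

Now $\alpha=1$. Let $\gamma^*$ be an optimal exit path. Fix a non-integer $\nu'\in[\nu-0.1,\nu)$. The $C^{\nu'}$ norm of $Z$ is $\prec1$, so by the Euler–Lagrange equation the $C^{\nu'+1}$ norm of $\gamma^*$ is $\prec1$.

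**Step 1: quadratic growth.** We claim that, with probability $1-o(1)$, every exit path $\gamma$ with excess $\Delta$ satisfies
$$\mathrm{dist}_{\rm Haus}(\gamma,\gamma^*)^2\le\delta^{-C}\big(\min\{\Delta,1\}+1/T\big).\tag{18}$$

For dyadic $g\in[1/T,1]$, let $W_g$ be the supremum of $|\int_\gamma Kf-\int_{\gamma^*}Kf|$ over $\|f\|_H\le1$ and over paths of excess at most $g$. Replace the centered part $\bar Z$ of $Z$ by $\sqrt{1-g}\,\bar Z+\sqrt g\,\bar Z'$, where $\bar Z'$ is an independent copy. This preserves the law of $u$, and it changes the cost of each such path by $\sqrt g\int_\gamma K\bar Z'+O_\prec(g)$.

Use the better of $\gamma^*$ and a path nearly attaining $W_g$, and take expectations. This gives $0\le T^{o(1)}g-c\sqrt g\,\mathbb EW_g$. By Markov's inequality, $W_g\le\sqrt g/\delta$ for all these $g$, with probability $1-o(1)$.

It suffices to consider paths of excess at most $g\le\delta^C$. Testing with bumps of radius $\delta^3$ shows that $\gamma$ passes within $\delta^3$ of every point of $\gamma^*$. Parametrize both paths by $K$-length and put $\eta=\gamma-\gamma^*$. Since time measures distance from $x_0$ up to $g$,
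$$|\eta(t)|\prec\mathrm{dist}(\gamma(t),\gamma^*)+g,\qquad \sup|\eta|\prec\delta^3.\tag{19}$$

Fix a time window of length $\delta$, and let $D$ be the supremum of $|\eta|$ on it. By Lemma 3(iii), $\eta$ is affine there up to $O_\prec(\sqrt g+\delta^{1/2}D)$.

Let $t_1$ be one of the two points that trisect the window. Let $n$ be a unit normal to $\gamma^*$ at $x_1=\gamma^*(t_1)$. Take $f(x)=\chi(x)\,n\cdot(x-x_1)$, where $\chi$ is a cutoff of radius $\delta^2$ about $x_1$. Then $\|f\|_H\le\delta^{-C}$, and $\nabla f=\chi n+O_\prec(\delta^2)$ along $\gamma^*$. Therefore
$$\int_\gamma Kf-\int_{\gamma^*}Kf=\int\big[f(\gamma)-f(\gamma^*)\big]dt=\Big(\int\chi(\gamma^*)\,dt\Big)\Big(n\cdot\eta(t_1)+O_\prec(\sqrt g+\delta^{1/2}D)\Big).$$
It follows that $n\cdot\eta(t_1)\prec\delta^{-C}\sqrt g+\delta^{1/2}D$ for every normal $n$. By (19) and the curvature bound, the same holds for $|\eta(t_1)|$.

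Using both trisection points and near-affinity gives $D\prec\delta^{-C}\sqrt g+\delta^{1/2}D$. This proves (18).

**Step 2: an undetectable tilt.** Suppose a policy has $\mathbb E\mathcal R_T\le\delta^{C_*+2}\sqrt T$ along a sequence $T\to\infty$. Put $g=\delta^{C_*}T^{-1/2}$. All statements below hold with probability $1-o(1)$.

The excesses $\Delta_t$ of the played paths satisfy $\sum_t\min\{\Delta_t,1\}\le2e^u\mathcal R_T\le\delta Tg$. So the path $\hat\gamma$ of a uniformly random episode has excess at most $g$. Each episode accumulates intensity $\prec1$, so (18) gives
$$\int\mathrm{dist}(x,\gamma^*)^2K\,d\mu\le\delta^{-C}Tg.\tag{20}$$

Add $\hat\gamma$ and a replica to the history, and let $\gamma'$ be the replica's optimal path. By (18) for both fields, $\hat\gamma$, $\gamma^*$ and $\gamma'$ are within Hausdorff distance $D=\delta^{-C}\sqrt g$ of one another.

Near its midpoint, $\gamma'$ is a graph of slope $o(1)$ over its tangent line. Let $x_2=y(x_1)$ be one transverse coordinate of this graph. Mollify $y$ at scale $T^{-1/9}$ with a kernel of high order, and call the result $\tilde y$. Then $|\tilde y-y|\prec T^{-2.4/9}\le D$. The derivatives of $\tilde y$ up to order $\lceil\nu+d/2\rceil<\nu+5/2$ are $\prec T^{1.6/9}$.

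Let $\chi$ be a cutoff of radius $\delta$ about the midpoint, and put
$$f(x)=\tau\chi(x)\big(x_2-\tilde y(x_1)\big),\qquad \tau=\delta^{-5}D.$$
This function is determined by the history. It satisfies $\|f\|_H\to0$ and $f\prec\tau(\mathrm{dist}(x,\gamma^*)+D)$. By (20), $\int f^2K\,d\mu\le\delta^{-C}Tg^2$, which tends to zero for large $C_*$.

By (1), the Hellinger affinity between the posterior laws of $Z+f$ and $Z-f$ is the posterior mean of
$$\exp\Big(-\tfrac12\|f\|_H^2-\int K(\cosh f-1)\,d\mu\Big).$$
This tends to one in probability. Translating both laws by $f$, we find that $Z$ and $Z+2f$, each taken jointly with the history, are within total variation $o(1)$. Hence $\hat\gamma$ also has excess at most $g$ for $\tilde K=Ke^{2f}$.

**Step 3: contradiction.** On $\hat\gamma$ we have $f\prec\tau D=\delta^5\tau^2$. So $J_{\tilde K}(\hat\gamma)\ge u-O_\prec(\delta^5\tau^2)$.

Displace $\gamma^*$ in the negative $x_2$ direction by a tent function of height $z=\delta^3\tau$, on a window of length $\delta$ centered where $\chi=1$. By Lemma 3(i), this adds $\prec z^2/\delta=\delta^5\tau^2$ to the $K$-cost.

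On the displaced path, $f\le O_\prec(\tau D)$ everywhere. Since $z=\delta^{-2}D$, we also have $f\le-c\tau z$ on a portion of length $\succ\delta$. Its $\tilde K$-cost is therefore at most $u-T^{-o(1)}\delta^4\tau^2$.

Thus $\hat\gamma$ has $\tilde K$-excess $\succ\delta^4\tau^2\ge\delta^{-6}g$, contradicting Step 2. Hence $\mathbb E\mathcal R_T\ge\delta^C\sqrt T$ for all large $T$. This completes the proof of Theorem 1. ∎
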